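# Incubation Times in Mean-Field Social Norm Diffusion: A 5/2-Moment Criterion and a Transition at Degree Exponent 7/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a new social norm incubates before it breaks out in a population with heterogeneous contacts. We study the model with non-supporters, silent supporters and vocal advocates in its degree-based mean-field form. We assume bistability, uniform seeding, a mixing kernel bounded above and away from zero, and degrees $k$ with a finite $k^2\log k$ moment. When the seed exceeds its critical value by $\varepsilon$, the incubation time is asymptotic to a constant times $\varepsilon^{-1/2}$ if and only if the degrees have a finite moment of order $5/2$. For power-law degrees with exponent $\tau>3$ and a polynomial remainder, with mixing determined by community labels, it is asymptotic to a constant times $\varepsilon^{-\nu}$. Here $\nu=1/2$ for $\tau>7/2$ and $\nu=(4-\tau)/(\tau-3)$ for $\tau<7/2$, so the exponent jumps from $1/2$ to $1$. At $\tau=7/2$ it depends on the rates and can take every value in $(1/2,1)$.

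## 1 Introduction

### 1.1 Background

Private support for a norm can accumulate while almost nobody defends it in public, so that social change comes as a surprise [8]. Wang, Cianfanelli, Como and Mei [13] captured this with two differential equations. Advocates persuade non-supporters, mobilize silent supporters, and fall silent through fatigue. Just above a critical mass, advocacy almost disappears for a long time and then explodes.

The length of this quiet period is the time available to anticipate the change. In a heterogeneous population, highly connected supporters keep speaking long after the others have stopped. We ask when these few individuals change the law governing the quiet period.

### 1.2 Literature Review

For a homogeneous population, [13] uses an invariant of motion to bound the incubation time from below by a multiple of $\varepsilon^{-1/2}$, where $\varepsilon$ measures the distance from the separatrix. It leaves network heterogeneity open. The closely related SIRI reinfection model has resurgent epidemics [10]. Pagliara and Leonard [11] identify its bistable regime on finite networks, and compute the critical seed for regular networks with uniform initial states.

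The exponent $1/2$ is the usual one for a smooth bottleneck. It is produced by the normal form of a transcritical bifurcation without parameters, described by Liebscher [9]. Choi, Lee, Kertész and Kahng [6] derive it from a saddle-node argument for two-step contagion on Erdős–Rényi graphs.

The degree-based equations we use go back to Pastor-Satorras and Vespignani [12]; see [4] for their interpretation through continually rewired contacts. The singular saturation term that drives our results appears in the stationary SIS analysis of [12], where it changes the prevalence exponent at $\tau=4$. Hubs also alter the final-size transition of synergistic contagion [1]. These two results concern stationary or final states. We know of no earlier result on how the degree tail affects incubation near a positive critical mass.

### 1.3 Statement of Contribution

We work with the deterministic, infinite-population model of Section 2. It has uniform seeding, bistable rates, a bounded and uniformly positive mixing kernel, and a finite $k^2\log k$ moment. We make three contributions.

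First, we find the exact range of validity of the square-root law: it holds if and only if $\langle k^{5/2}\rangle<\infty$ (Theorem 5.2). The criterion does not depend on the rates or on the kernel, which may encode communities, degree correlations and asymmetric influence.

Second, for power-law degrees satisfying assumption (P) below, we prove $T\sim C\varepsilon^{-\nu}$ with the following exponents (Theorem 5.3).

| Degree exponent | Incubation exponent $\nu$ |
|---|---|
| $\tau>7/2$ | $1/2$ |
| $\tau=7/2$ | a rate-dependent number in $(1/2,1)$ |
| $3<\tau<7/2$ | $(4-\tau)/(\tau-3)$ |

Third, we locate the moment at which the supporters become numerous enough for arbitrarily little advocacy to cause an outbreak. With a finite $5/2$ moment it falls asymptotically halfway through the quiet period. For $3<\tau<7/2$, almost the whole quiet period comes after it.

The system is in general infinite-dimensional and is not smooth at the critical state, so the normal form of [9] is unavailable. We instead reduce it to two variables, with errors controlled both along one trajectory and between two trajectories.

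### 1.4 Organization

Section 2 defines the model, and Section 3 establishes the critical mass. Section 4 gives the reduction, and Section 5 proves the incubation laws. Section 6 concludes. Two technical lemmas are proved in the Appendix.

## 2 Model Set-up and Notations

**1) Heterogeneous Contacts.** Individuals have types $i$ in a probability space $(S,P)$, and $\langle\psi\rangle=\int\psi\,dP$. Type $i$ has degree $k_i\ge1$. Given a measurable kernel $W$, not necessarily symmetric, put
$$(\mathcal W\psi)_i=\int W(i,j)\,k_j\psi_j\,P(dj).$$

**2) Persuasion, Mobilization and Fatigue.** Let $x_i$ and $y_i\le x_i$ be the fractions of supporters and of advocates within type $i$. With rates $\alpha,\beta,\gamma>0$ and pointwise products,
$$\dot x=\alpha k(1-x)f,\qquad \dot y=\beta k(x-y)f-\gamma y,\qquad f=\mathcal Wy.\tag{1}$$
The choice $k\equiv W\equiv1$ is the model of [13], and $W\equiv1/\langle k\rangle$ gives the uncorrelated contacts of [12].

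A fraction $\rho$ of every type is seeded as advocates. A fixed fraction $x_0\in[0,1)$ of the others are silent supporters:
$$y(0)=\rho,\qquad x(0)=1-(1-\rho)(1-x_0).\tag{2}$$

**3) Assumptions.** On bounded measurable functions, with the supremum norm $\|\cdot\|$, define $L_\psi f=\beta\mathcal W(k\psi f)$. Let $\Lambda(\psi)$ be its spectral radius. Throughout the paper we assume:

- **(A1)** $0<W_-\le W\le W_+<\infty$;
- **(A2)** $\langle k^2\log(1+k)\rangle<\infty$;
- **(A3)** $x_0\Lambda(1)<\gamma<\Lambda(1)$.

The last condition is bistability. In [13], with $x_0=0$, it reads $\beta>\gamma$. For power laws we use the following condition, which implies (A2).

- **(P)** A type is a pair $(k,\omega)$, and $W$ depends only on the labels $\omega$. For some $\tau>3$, $\delta>0$ and bounded $\mu\ge0$ with $\langle\mu\rangle>0$, uniformly in $\omega$,
$$P(k>s\mid\omega)=\mu(\omega)s^{1-\tau}+O(s^{1-\tau-\delta}).$$

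For example, (P) holds for integer degrees with probabilities proportional to $k^{-\tau}$, independent of the labels.

**Remark 2.1.** The SIRI model with infection rate $\alpha$ and reinfection rate $\beta>\alpha$ is
$$\dot s=-\alpha ksf,\qquad \dot y=\alpha ksf+\beta k(1-s-y)f-\gamma y,\qquad s(0)=1-\rho .$$
The substitution $x=1-(1-\alpha/\beta)s$ turns it into (1)–(2) with $x_0=\alpha/\beta$. Our incubation laws therefore also give the time to resurgence in that model.

We write $A\asymp B$ if $A/B$ stays between two positive constants. Constants $C$ may change from line to line, and do not depend on $\varepsilon$ or on the type. We also put $\|\psi\|_*=\langle k^2|\psi|\rangle$.

## 3 Basic Properties: Monotonicity and the Critical Mass

By (A1),
$$\sup\mathcal W\psi\le (W_+/W_-)\inf\mathcal W\psi\qquad\text{for all }\psi\ge0.\tag{3}$$
Birkhoff's theorem on uniformly positive kernels [3] therefore applies to $L_\psi$ when $0<\inf\psi\le\psi\le1$. It gives a bounded eigenfunction $\phi$ with $\inf\phi>0$ and a finite positive eigenmeasure $\ell$, with $\ell(\phi)=1$, such that $\Lambda(\psi)^{-n}L_\psi^n\to\phi\otimes\ell$ geometrically in operator norm.

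Applying $L_{\psi'}$ to $\phi$ shows that $|\Lambda(\psi')-\Lambda(\psi)|\le C\|\psi'-\psi\|_*$. It also shows that $\Lambda$ is monotone, and that $\Lambda(\psi')>\Lambda(\psi)$ if $\psi'>\psi$ everywhere.

**Proposition 3.1.**

1. *Every measurable initial condition $0\le y(0)\le x(0)\le1$ gives a unique global solution of (1) with $0\le y\le x\le1$. Solutions are nondecreasing in the initial condition.*
2. *Under (2), $f$ depends continuously on $(\rho,\alpha)$, uniformly on bounded time intervals.*
3. *For $0<\rho<1$, the differences $\Delta x,\Delta y$ between the solutions with seeds $\rho+\varepsilon$ and $\rho$ are $O(\varepsilon)$ in supremum norm on bounded time intervals. Moreover, $\Delta x/\varepsilon$ and $\Delta y/\varepsilon$ converge pointwise as $\varepsilon\downarrow0$.*

*Proof.* For a prescribed bounded input $f\ge0$, the equations of each type preserve $0\le y\le x\le1$. The differences produced by two inputs $\tilde f$ and $f$ satisfy
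$$\begin{aligned}\Delta\dot x&=-\alpha k\tilde f\Delta x+\alpha k(1-x)\Delta f,\\ \Delta\dot y&=-(\gamma+\beta k\tilde f)\Delta y+\beta k\tilde f\Delta x+\beta k(x-y)\Delta f.\end{aligned}\tag{4}$$
If $d_0$ bounds the initial differences, variation of constants gives
$$|\Delta x(t)|+|\Delta y(t)|\le Cd_0+C\min\Big\{k\int_0^t\|\Delta f\|,\ \sup_{[0,t]}\|\Delta f/\tilde f\|\Big\}.\tag{5}$$
Since $\langle k^2\rangle<\infty$, the first bound makes the Picard iteration $f\mapsto\mathcal Wy$ converge to a unique fixed point. The iteration preserves order by (4). This proves item 1.

A change of $\alpha$ adds a forcing $O(k|\Delta\alpha|)$ to (4). Gronwall's inequality thus gives item 2, and also $\|\Delta f\|=O(\varepsilon)$ in item 3. Since $\tilde f\ge W_-\rho e^{-\gamma t}$, the second bound in (5) gives $\|\Delta x\|+\|\Delta y\|=O(\varepsilon)$.

Finally, the difference quotients for two values $\varepsilon,\varepsilon'$ have the same initial data. Their difference solves (4) with an extra forcing $O(k(\varepsilon+\varepsilon'))$, so it is $O(k(\varepsilon+\varepsilon'))$ by Gronwall's inequality. ∎

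Put $U(t)=\int_0^tf$, so that $1-x=(1-x(0))e^{-\alpha kU}$. We say that an *outbreak* occurs if $U$ is unbounded. In that case $x\to1$ uniformly, by (3).

Otherwise $U$ converges uniformly and $x$ has a limit $x_\infty$. Since
$$\dot f=(L_{x-y}-\gamma)f\tag{6}$$
is bounded, we then have $\|f\|\to0$, and $y\to0$ pointwise.

**Proposition 3.2.**

1. *If $\inf y(0)>0$, an outbreak occurs if and only if $\Lambda(x(t))>\gamma$ for some $t$.*
2. *There is $\rho_c\in(0,1)$, continuous in $\alpha$, such that (2) leads to an outbreak if and only if $\rho>\rho_c$. For $\rho=\rho_c$, the limit $x^*=x_\infty$ satisfies $\Lambda(x^*)=\gamma$.*

*Proof.* In an outbreak, $\Lambda(x(t))\to\Lambda(1)>\gamma$. If there is no outbreak, let $\ell$ be the eigenmeasure of $L_{x_\infty}$. By (3) and (6),
$$\tfrac d{dt}\ell(f)=(\Lambda(x_\infty)-\gamma+o(1))\,\ell(f).$$
As $f\to0$, this forces $\Lambda(x(t))\le\Lambda(x_\infty)\le\gamma$, which proves item 1. Consequently the set of $(\rho,\alpha)$ giving an outbreak is open, is increasing in $\rho$, and includes $\rho=1$.

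We claim that if $\Lambda(x_\infty)<\gamma$, then nearby parameters give no outbreak. Choose $\psi\ge x_\infty$ with $\inf\psi>0$ and $\Lambda(\psi)<\gamma$, and apply its eigenmeasure to (6). For a small $d>0$, the exposure $f$ of any solution then decays at a fixed exponential rate while $\|x-x_\infty\|_*\le d$. From a time $t_1$ onward, and while this condition holds, $U$ gains at most $C\|f(t_1)\|$. Take $t_1$ large and the parameters close to the given ones. Then $\|x-x_\infty\|_*$ stays below $d/2$, because $x$ depends continuously on $(\rho,\alpha,U)$ in this norm. The claim follows.

By (A3) the claim applies at $\rho=0$, so $\rho_c>0$. It also excludes $\Lambda(x^*)<\gamma$. For $\rho<\rho_c$ we have $x_\infty<x^*$, so the claim applies there too. Both $\rho<\rho_c$ and $\rho>\rho_c$ are thus open conditions on $(\rho,\alpha)$, which gives continuity. ∎

**Definition 3.1.** Let $\rho=\rho_c+\varepsilon$ with $\varepsilon>0$, and fix $X\in(\langle x^*\rangle,1)$. The *incubation time* and the *tipping time* are
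$$T=\inf\{t:\langle x(t)\rangle\ge X\},\qquad T^*=\inf\{t:\Lambda(x(t))>\gamma\}.$$
Proposition 5.1 shows that the choice of $X$ changes $T$ only by a bounded amount.

## 4 Reduced Dynamics

Let $\phi$ be the eigenfunction of $L_{x^*}$ with $\inf\phi=1$. Replace $k$ by $k\phi$ and $W(i,j)$ by $W(i,j)/(\phi_i\phi_j)$. This leaves $x$, $y$ and $\Lambda$ unchanged. It preserves our assumptions and the finiteness of each moment.

We may therefore assume that $L:=L_{x^*}$ satisfies $L1=\gamma1$. Its eigenmeasure is the probability measure
$$d\ell=Gk^2x^*\,dP,\qquad G_j=\frac\beta\gamma\int W(i,j)\,\ell(di)\asymp1.$$
In particular, $\|L\psi\|\le C\ell(|\psi|)$.

**Definition 4.1.** The advocacy level $\Theta$ and the excess support $r$ are
$$\Theta=\ell(f),\qquad r=\gamma\ell(\xi),\qquad\text{where }\xi=x/x^*-1.$$
We also put
$$q(\theta)=\frac{\beta k\theta}{\gamma+\beta k\theta},\qquad \Phi(\theta)=\gamma\ell(q(\theta)),\qquad a=\alpha\gamma\,\ell\Big(k\,\frac{1-x^*}{x^*}\Big),$$
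$$v=\frac f\Theta,\qquad \zeta=\frac y{x^*q(\Theta)},\qquad g=\frac{\dot\Theta}\Theta,\qquad h=|r|+\Phi(\Theta)+\sqrt\Theta .$$

Since $0<1-x^*\le e^{-k/C}$, we have $0<a<\infty$. The function $\Phi$ measures the mobilization wasted on people who are already vocal. Direct computation and (A2) give
$$0<\theta\Phi'\le\Phi,\qquad 0\le-\theta\Phi''\le2\Phi',\qquad \int_0^1\frac{\Phi(\theta)}\theta\,d\theta<\infty.\tag{7}$$

Write $q=q(\Theta)$ and $b=\xi-q\zeta$. Equation (6) becomes $\dot f=(L-\gamma)f+L(bf)$, so $g=\gamma\ell(bv)$. We obtain the exact equations
$$\dot r=\Theta\,(a+E_1),\qquad \dot\Theta=\Theta\,(r-\Phi(\Theta)+E_2),\tag{8}$$
where
$$E_1=\alpha\gamma\,\ell\Big(k\frac{1-x^*}{x^*}(v-1)-k\xi v\Big),\qquad E_2=\gamma\,\ell\big(\xi(v-1)+q(1-\zeta v)\big).$$

A subscript $c$ refers to the solution with seed $\rho_c$. The symbol $\Delta$ denotes the difference, at equal times, between the solutions with seeds $\rho_c+\varepsilon$ and $\rho_c$. Set
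$$D=\Delta r,\qquad R=\log\frac\Theta{\Theta_c},\qquad N=R+\frac D{h_c},\qquad h_0=\Phi(\Theta_c)-r_c .$$
By monotonicity, $D,R\ge0$, and $r_c$ increases to $0$.

Let $T_0$ be the time at which $r$ reaches a level $r_0>0$, with $T_0=\infty$ if $\varepsilon=0$. We work on the window $[t_0,T_0]$, taking first $r_0$ small, then $t_0$ large, then $\varepsilon$ small. From now on constants are also independent of $t$. An estimate keeps its constant if $r_0$ is later decreased or $t_0$ is increased.

**Lemma 4.1.** *On $[t_0,T_0]$:*

1. *$\dot r\asymp\Theta$, $\ D\asymp\varepsilon+\|\Delta U\|$, $\ \|k\Delta\xi\|\le CD$ and $\|k\xi\|\le Ch$;*
2. *$\sup h$ can be made arbitrarily small by the choice of $r_0,t_0,\varepsilon$, and*
$$\|v-1\|+\|\zeta-1\|+|g|+|E_1|\le Ch,\qquad |E_2|\le Ch^2;$$
3. *$\Theta_c$ and $h_c$ decrease to zero, $\ r_c^2\le C\Theta_c$, $\ -g_c\asymp h_0\asymp h_c$ and $\int_{t_0}^\infty h_c^2\,dt<\infty$;*
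4. *as long as $N\le1$, we have $|\Delta E_1|\le Ch_cN$ and $|\Delta E_2|\le Ch_c^2N$.*

*Proof.* This is Appendix A. ∎

Fix a small $N_0\in(0,1)$, and let $t_\varepsilon$ be the first time after $t_0$ at which $N=N_0$. While $N\le1$ we have $r\le D\le h_c<r_0$, so $t_\varepsilon<T_0$. By Proposition 3.1, $t_\varepsilon\to\infty$ as $\varepsilon\downarrow0$.

Without $\Phi$ and the errors, (8) conserves $\Theta-r^2/(2a)$. Correcting the difference of this quantity by $\Phi(\Theta_c)D/a$ gives a measure of the lead over the critical solution:
$$J=\Delta\Theta+\frac Da\Big(h_0-\frac D2\Big).$$

**Proposition 4.1.** *Let $\Gamma=\Theta_c\Phi'(\Theta_c)$. On $[t_0,t_\varepsilon]$,*
$$J\asymp\Theta_cR+h_cD\ge\Theta_cN,\qquad \frac{\dot J}J=-\Gamma\,(1+O(N))+O(h_c^2).\tag{9}$$
*Moreover, $\int_{t_0}^\infty\Gamma\,dt<\infty$ if and only if $\langle k^{5/2}\rangle<\infty$.*

*Proof.* The first relation follows from $D\le N_0h_c\le h_0$ and $\Theta_c\le h_c^2$. By (8) and Lemma 4.1,
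$$\begin{aligned}\Delta\dot\Theta&=-h_0\Delta\Theta+\Theta(D-\Delta\Phi)+O(\Theta_ch_c^2N),\\ \dot D&=a\Delta\Theta+O(\Theta_ch_cN),\\ \dot h_0&=-\Gamma h_0-a\Theta_c+O(h_c^3).\end{aligned}$$
Insert these into $\dot J=\Delta\dot\Theta+\dot D(h_0-D)/a+D\dot h_0/a$. After cancellation,
$$\dot J=-\Theta\Delta\Phi-\Gamma h_0D/a+O(h_c^2J).$$
By (7), $\Theta\Delta\Phi=\Gamma\Delta\Theta\,(1+O(N))$. Also $h_0=(h_0-D/2)(1+O(N))$. Both terms of $J$ are nonnegative, so (9) follows.

For the last claim, change variables to $s=-r_c$. Since $\dot r_c\asymp\Theta_c$,
$$\int_{t_0}^\infty\Gamma\,dt\asymp\int_0^{s_0}\Phi'(\Theta_c)\,ds,\qquad s_0=-r_c(t_0).$$
For each fixed $B>0$, Tonelli's theorem gives
$$\int_0^{s_0}\Phi'(Bs^2)\,ds=\ell\Big(\int_0^{s_0}\frac{\beta\gamma^2k\,ds}{(\gamma+\beta kBs^2)^2}\Big)\asymp\ell(\sqrt k)\asymp\langle k^{5/2}\rangle.\tag{10}$$
If this moment is finite, then $\int\Gamma<\infty$, because $\Theta_c\ge s^2/C$ and $\Phi'$ decreases.

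Conversely, if $\int\Gamma<\infty$, then
$$\Phi(\Theta_c(t))=\int_t^\infty\Gamma|g_c|\le Ch_c(t)\int_t^\infty\Gamma=o(h_0(t)).$$
Hence $h_c\asymp h_0\sim s$, and $\Theta_c\le Cs^2$. Now (10) shows that the moment is finite. ∎

Thus an infinite $5/2$ moment means that saturation of the hubs erases all but a vanishing fraction of the initial lead.

## 5 Transient Behavior

### 5.1 Quiescence and Outbreak

We first check that $T$ measures a quiet period that ends abruptly.

**Proposition 5.1.** *For every sufficiently small $r_0$, we have $T_0\le T\le T_0+O(1)$ as $\varepsilon\downarrow0$. For every $d>0$ there is $B$ such that, for all small $\varepsilon$,*
$$\|x-x^*\|+\langle y\rangle\le d\ \text{ on }[B,T-B],\qquad x\ge1-d\ \text{ on }[T+B,\infty).$$

*Proof.* On $[t_0,T_0]$, Lemma 4.1 gives $\|x-x^*\|+\langle y\rangle\le Ch$, which can be made arbitrarily small. In particular $T\ge T_0$.

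Choose $\theta_0>0$ with $\Phi(\theta_0)+\sqrt{\theta_0}\le r_0/8$. If $r\in[r_0/2,r_0]$ and $\Theta\le\theta_0$, then (8) gives $d\Theta/dr\ge r_0/C$. So $\Theta(T_0)$ is bounded away from zero as $\varepsilon\downarrow0$, and so is $y(T_0)=x^*q\zeta$.

Also $D(T_0)\ge r_0$ and $T_0\to\infty$. By (3) and Lemma 4.1(1), $U(T_0)-U_c(\infty)$ is bounded below by a positive constant. For some $d_1\in(0,\rho_c)$ independent of $\varepsilon$, we thus have
$$x(T_0)\ge x_1:=1-(1-x^*)e^{-\alpha kd_1},\qquad y(T_0)\ge d_1.$$
Since $\Lambda(x_1)>\gamma$, the solution starting from $(x_1,d_1)$ has an outbreak. Comparison with this fixed solution proves the remaining claims. ∎

### 5.2 Length of the Incubation Period

In both theorems, $\varepsilon\downarrow0$, and $C_*$ denotes a constant in $(0,\infty)$ that does not depend on $X$.

**Theorem 5.2.** *Assume (A1)–(A3).*

1. *If $\langle k^{5/2}\rangle<\infty$, then $T\sim C_*\varepsilon^{-1/2}$ and $T^*/T\to1/2$.*
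2. *If $\langle k^{5/2}\rangle=\infty$, then $\sqrt\varepsilon\,T\to\infty$.*

For power laws we need the form of $\Phi$, which is derived in Appendix B.

**Lemma 5.1.** *Assume (P) with $p=\tau-3\in(0,1)$, and reduce $\delta$ so that $\delta<1-p$. As $\theta\downarrow0$,*
$$\Phi(\theta)=\kappa\theta^p+O(\theta^{p+\delta}),\qquad \theta\Phi'(\theta)=p\kappa\theta^p+O(\theta^{p+\delta}),$$
*where $\kappa=\gamma\langle G\mu\rangle(\tau-1)(\beta/\gamma)^p\,\pi/\sin(\pi p)$.*

**Theorem 5.3.** *Assume (A1), (A3) and (P). Then $T\sim C_*\varepsilon^{-\nu}$, where*
$$\nu=\begin{cases}\dfrac12,&\tau>7/2,\\[6pt] \dfrac12+\dfrac{\kappa}{2\sqrt{\kappa^2+8a}},&\tau=7/2,\\[8pt] \dfrac{4-\tau}{\tau-3},&3<\tau<7/2.\end{cases}$$
*If $\tau<7/2$, then $T^*/T\to0$. If $\tau=7/2$ and $W$ is constant, then $\nu$ takes every value in $(1/2,1)$ as $\alpha$ ranges over $(0,\infty)$ with the other data fixed.*

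To locate $T^*$ we use
$$\Lambda(x)=\gamma+r+O(h^2)\qquad\text{on }[t_0,T_0].\tag{11}$$
This is the first-order expansion of a simple isolated eigenvalue [7]. Indeed, $L_x-L$ has norm $O(\|\xi\|)$, and $\ell((L_x-L)1)=r$.

*Proof of Theorem 5.2(2).* By Proposition 4.1,
$$J(t_\varepsilon)\le C\varepsilon\exp\Big(-\frac12\int_{t_0}^{t_\varepsilon}\Gamma\Big)=o(\varepsilon).$$
Let $r_+=\max\{r,0\}$ and $w=r_++\sqrt\Theta$. At time $t_\varepsilon$, (9) gives $\Theta\le CJ$ and $r_+^2\le D^2\le h_cD\le CJ$. Hence $w(t_\varepsilon)=o(\sqrt\varepsilon)$.

On $[t_0,T_0]$ we have $g\le r-\Phi+h/2\le2w$, so $\dot w\le Cw^2$. Since $w(T_0)\ge r_0$,
$$T\ge T_0\ge\frac1C\Big(\frac1{w(t_\varepsilon)}-\frac1{r_0}\Big).$$
This proves the claim. ∎

*Proof of Theorem 5.2(1) and of the exponents for $\tau\ge7/2$.* We treat two cases together.

- (a) $\langle k^{5/2}\rangle<\infty$, which includes $\tau>7/2$. We set $\kappa=0$. Since $q(\theta)/\sqrt\theta\le C\sqrt k$, dominated convergence gives $\Phi(\theta)=o(\sqrt\theta)$.
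- (b) (P) holds with $\tau=7/2$.

Define
$$z_\pm=\frac{\kappa\pm\sqrt{\kappa^2+8a}}2,\qquad \nu=\frac{z_+}{z_+-z_-},\qquad \eta=\frac\kappa{z_+}=2-\frac1\nu\in[0,1).$$
This is the exponent $\nu$ in the statements. In the variables $u=\Theta^{-1/2}$ and $z=ru$, system (8) reads
$$\dot u=\tfrac12(\kappa-z)+o(1),\qquad u\dot z=\tfrac12(z-z_-)(z_+-z)+o(1).\tag{12}$$
The errors tend to zero with $\Theta$, uniformly for bounded $z$. In case (b) they are $O(\Theta^\delta)$.

*Step 1: the critical solution.* By Lemma 4.1(3), $z_c$ is bounded and negative. So $u_c\le Ct$ and $\int^\infty dt/u_c=\infty$. Suppose that, at some time, $|z_c-z_-|$ exceeded $4/z_+$ times the supremum of the later errors in (12). It would then grow forever at logarithmic rate at least $z_+/(4u_c)$, which is impossible.

Hence $z_c\to z_-$, with error $O(\Theta_c^\delta)$ in case (b). Since $\kappa-z_-=z_+$,
$$u_c\sim z_+t/2,\qquad h_0u_c\to z_+,\qquad -tg_c\to2,\qquad t\Gamma\to\eta.$$
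Moreover, $\Gamma-\eta\dot u_c/u_c$ is integrable. In case (a) this is Proposition 4.1. In case (b) the difference is $O(t^{-1-2\delta})$ by Lemma 5.1.

*Step 2: growth of the lead.* Let $I=J/\Theta_c$. Since $h_c^2\asymp\Theta_c$, we have $I\asymp N$ on $[t_0,t_\varepsilon]$. By (9),
$$t\dot I/I=2-\eta+o(1)+O(N)\ge1/2 .$$
Therefore $\int_{t_0}^t\Gamma N\le CI(t)$. Integrating (9) gives, for $t_0\le t_1\le t\le t_\varepsilon$,
$$\Big|\log\frac{(Ju_c^\eta)(t)}{(Ju_c^\eta)(t_1)}\Big|\le CI(t)+e(t_1),\tag{13}$$
where $e(t_1)\to0$ as $t_1\to\infty$, independently of $\varepsilon$.

At each fixed time, $J/\varepsilon$ converges by Proposition 3.1. Its limit $j(t)$ is positive because $D\ge\varepsilon/C$. Letting $\varepsilon\downarrow0$ in (13), the Cauchy criterion shows that $ju_c^\eta$ tends to some $\chi\in(0,\infty)$.

Fix a small $n>0$, and let $t_n<t_\varepsilon$ be the time at which $I=n$. Then $t_n\to\infty$ as $\varepsilon\downarrow0$. Write $\approx$ for equality up to a factor $1+O(n)+o(1)$, where $o(1)$ refers to $\varepsilon\downarrow0$ at fixed $n$. At time $t_n$, (13) gives $nu_c^{\eta-2}\approx\chi\varepsilon$. Taylor expansion gives
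$$z-z_-=Du_c-\tfrac12z_-R+O(n^2)+o(1),\qquad n=R+\frac{z_+}aDu_c+O(n^2)+o(1).$$
Using $z_+z_-=-2a$, we conclude that
$$u(t_n)\approx\Big(\frac n{\chi\varepsilon}\Big)^{\nu},\qquad z(t_n)-z_-\approx\frac{an}{z_+},\qquad t_n=O(n^\nu\varepsilon^{-\nu}).\tag{14}$$

*Step 3: the passage.* Without its errors, (12) has the invariant of motion
$$H=u\,(z-z_-)^{-\nu}(z_+-z)^{\nu-1}$$
for $z_-<z<z_+$. Along such an orbit, $s=(z-z_-)/(z_+-z_-)$ increases and
$$dt=2H\,s^{\nu-1}(1-s)^{-\nu}\,ds.$$
The orbit thus reaches $(u,z)=(0,z_+)$ in finite time. By (14), $H(t_n)\approx H_0\varepsilon^{-\nu}$, where
$$H_0=\Big(\frac{z_+}{a\chi}\Big)^\nu(z_+-z_-)^{\nu-1}$$
does not depend on $n$.

Divide both $u$ and $t-t_n$ by $u(t_n)$. Along any subsequence on which $z(t_n)$ converges, the rescaled solution converges to one of these orbits on compact subintervals of its lifespan.

It remains to control the end of the orbit. For small $r_0$, (12) shows that a small interval around $z_+$ is positively invariant for $z$ until $T_0$. In that interval $\dot u\le-(z_+-\kappa)/8$, so the time left until $T_0$ is at most $Cu$. After rescaling, this is arbitrarily small near the end of the orbit. Hence
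$$T_0-t_n=(2+o(1))\,H(t_n)\int_{s(t_n)}^1s^{\nu-1}(1-s)^{-\nu}\,ds .$$
Let $\varepsilon\downarrow0$ and then $n\downarrow0$. By (14) and Proposition 5.1,
$$\varepsilon^\nu T\longrightarrow\frac{2\pi H_0}{\sin\pi\nu}.$$

By (11), the tipping time corresponds in the limit to the crossing of $z=0$. In case (a) this is $s=1/2$, and the integrand is symmetric about that point. Thus $T^*/T\to1/2$. ∎

*Proof of Theorem 5.3 for $3<\tau<7/2$.* Now $p<1/2$, so $|r_c|\le C\sqrt{\Theta_c}=o(\Phi(\Theta_c))$. Hence $\dot\Theta_c\sim-\kappa\Theta_c^{1+p}$, and
$$\Theta_c\asymp t^{-1/p},\qquad h_c\asymp1/t,\qquad r_c=o(1/t).$$
On $[t_0,t_\varepsilon]$, (8), Lemma 4.1 and $\Delta\Phi\ge0$ give
$$\dot R\le CD+Ct^{-2}R,\qquad |\dot D|\le C\Theta_c(R+D).$$
Since $\Delta U$ increases, Lemma 4.1(1) gives $D(t')\le CD(t)$ for $t'\le t$. Also $R(t_0)\le C\varepsilon\le CD(t)$. The first inequality therefore yields $R\le CtD$, and the second yields
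$$|\dot D|/D\le Ct^{1-1/p}.$$
The right side is integrable because $p<1/2$. It follows that $D\asymp\varepsilon$, $N\asymp\varepsilon t$ and $t_\varepsilon\asymp1/\varepsilon$. As $D/\varepsilon$ converges at each fixed time, it also follows that $D(t_\varepsilon)/\varepsilon$ tends to some $\chi\in(0,\infty)$. Thus
$$r(t_\varepsilon)\sim\chi\varepsilon,\qquad \Theta(t_\varepsilon)^p\asymp\varepsilon.$$
By (11), $T^*\le t_\varepsilon=O(1/\varepsilon)$.

For $t\ge t_\varepsilon$, let $Z=\kappa\Theta^p/r$. Initially $Z$ lies in a fixed compact subset of $(0,\infty)$. On such sets $\Theta\asymp r^{1/p}=o(r^2)$ and $h\asymp r$, so (8) gives
$$\dot Z=p\,rZ\,(1-Z+o(1))\qquad\text{as }r\to0.$$
Given $d>0$, take $r_0$ small. Then $Z$ enters $[1-d,1+d]$ within time $O(1/\varepsilon)$ and stays there until $T_0$. Before it enters, $\dot r\le Cr^{1/p}$, so $r$ changes by $O(\varepsilon^{1/p-1})=o(\varepsilon)$. Afterwards,
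$$\dot r=(1+O(d))\,a\,(r/\kappa)^{1/p}.$$
Integrate this up to $r_0$ and apply Proposition 5.1. Letting $\varepsilon\downarrow0$ and then $d\downarrow0$ gives
$$T\sim\frac{p\,\kappa^{1/p}}{(1-p)\,a}\,(\chi\varepsilon)^{-(1-p)/p}.$$
The earlier stages and $T^*$ are negligible because $(1-p)/p>1$. ∎

*Proof of the last claim of Theorem 5.3.* For constant $W$ we have $\phi=1$ and $G=\beta W/\gamma$. So $\kappa$ does not depend on $\alpha$, and
$$a=\alpha\beta W\langle k^3(1-x^*)\rangle,\qquad 1-x^*=(1-\rho_c)(1-x_0)e^{-\alpha kU^*},$$
where $U^*=U_c(\infty)$ is a positive number. The equation $\beta W\langle k^2x^*\rangle=\gamma$ determines $\alpha U^*$ continuously from $\rho_c$. Hence $a$ is continuous in $\alpha$.

Since $k\ge1$, we have $a\ge\alpha(\Lambda(1)-\gamma)$, so $a\to\infty$ as $\alpha\to\infty$.

As $\alpha\to0$, $U^*$ stays away from zero. Otherwise the bound $U^*\ge W\rho_c/\gamma$ would give $x^*\to x_0$ along a sequence, contradicting (A3). By dominated convergence,
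$$a\le\beta W\langle k^2\cdot\alpha ke^{-\alpha kU^*}\rangle\to0.$$
Thus $a$ takes every positive value, and $\nu$ takes every value in $(1/2,1)$. ∎

**Remark 5.1.** Under the assumptions of Theorem 5.3, draw the seed uniformly from $(\rho_c,1)$. Since $T$ is nonincreasing in the seed, the probability that $T>t$ is of order $t^{-1/\nu}$. The mean incubation time is therefore infinite exactly when $\tau<7/2$. As $\tau\downarrow3$, the tail exponent $1/\nu$ tends to zero.

## 6 Conclusion

Under (A1)–(A3), the $5/2$ moment of the degrees alone decides whether incubation follows the square-root law. For power laws with $3<\tau<7/2$, the quiet period is much longer, and the population has already tipped during almost all of it. At $\tau=7/2$, the rates change the exponent itself.

These results concern the mean-field equations, and the exponents above $1/2$ require unbounded degrees. The crossover caused by a largest degree, and the effect of finite-population noise, remain open. Static sparse graphs need a separate analysis, since hubs there can sustain activity locally, as they do in SIS dynamics [2, 5].

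## References

[1] Y. Baek, K. Chung, M. Ha, H. Jeong, D. Kim. Role of hubs in the synergistic spread of behavior. arXiv:1809.11041.

[2] N. Berger, C. Borgs, J. T. Chayes, A. Saberi. On the spread of viruses on the internet. *Proc. SODA*, 301–310, 2005.

[3] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85:219–227, 1957.

[4] M. Boguñá, C. Castellano, R. Pastor-Satorras. Langevin approach for the dynamics of the contact process on annealed scale-free networks. arXiv:0810.3000.

[5] C. Castellano, R. Pastor-Satorras. Thresholds for epidemic spreading in networks. arXiv:1010.1646.

[6] W. Choi, D. Lee, J. Kertész, B. Kahng. Two golden times in two-step contagion models. arXiv:1706.08968.

[7] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.

[8] T. Kuran. Now out of never: The element of surprise in the East European revolution of 1989. *World Politics* 44:7–48, 1991.

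[9] S. Liebscher. Dynamics near manifolds of equilibria of codimension one and bifurcation without parameters. arXiv:1004.3410.

[10] R. Pagliara, B. Dey, N. E. Leonard. Bistability and resurgent epidemics in reinfection models. *IEEE Control Systems Letters* 2:290–295, 2018.

[11] R. Pagliara, N. E. Leonard. Adaptive susceptibility and heterogeneity in contagion models on networks. arXiv:1907.08829.

[12] R. Pastor-Satorras, A. Vespignani. Epidemic dynamics and endemic states in complex networks. arXiv:cond-mat/0102028.

[13] R. Wang, L. Cianfanelli, G. Como, W. Mei. A minimal dynamical model for incubation–outbreak transitions in social norm diffusion. arXiv:2607.25586.

## Appendix A. Proof of Lemma 4.1

Put $\lambda=\gamma+\beta k\Theta$. From (1) and $\dot q/q=g(1-q)$ we obtain
$$\dot v=(L-\gamma)(v-1)+L(bv)-gv,\qquad \dot\zeta=\lambda(m_1-m_2\zeta),\tag{15}$$
where
$$m_1=(1+\xi)v,\qquad m_2=1+q(v-1)+g(1-q)^2/\gamma.$$
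By (3), $v\asymp1$. Both $v-1$ and $L(bv)-gv$ lie in $\ker\ell$, where $L$ has spectral radius less than $\gamma$. For a small $\sigma\in(0,\gamma/2]$, the norm
$$\|\psi\|_\sigma=\sup_{t\ge0}e^{\sigma t}\|e^{t(L-\gamma)}\psi\|$$
is therefore equivalent to $\|\cdot\|$ on $\ker\ell$, and $e^{t(L-\gamma)}$ contracts it by $e^{-\sigma t}$. Derivatives of norms below are upper right derivatives.

We use the following comparison. Suppose that $A\ge0$, $w>0$, $\dot w\ge-\sigma w/2$, and $\dot A\le\lambda_0(t)(w-A)$ with $\lambda_0\ge\sigma$. Then
$$A/w\le\max\{2,\ A(t_0)/w(t_0)\},\tag{16}$$
because the derivative of $A/w$ is at most $\lambda_0(1-A/(2w))$.

**Item 1.** For $t\ge1$, $U$ is bounded away from zero. For $r\le r_0\le\frac\gamma2\ell(1/x^*-1)$, it is bounded above, by (3). Hence $e^{-Ck}\le1-x\le e^{-k/C}$, which gives $\dot r\asymp\Theta$. Next,
$$\Delta x=(1-x_0)\big[\varepsilon e^{-\alpha kU}+(1-\rho_c)(e^{-\alpha kU_c}-e^{-\alpha kU})\big],$$
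so
$$C^{-1}e^{-Ck}(\varepsilon+\Delta U)\le\Delta x\le Cke^{-k/C}(\varepsilon+\Delta U).$$
Since $\Delta y\ge0$, (3) applies to $\Delta U$. This proves $D\asymp\varepsilon+\|\Delta U\|$ and $\|k\Delta\xi\|\le CD$. The same argument for $x^*-x_c$ gives $\|k\xi_c\|\le C|r_c|$.

As $\xi_c\le0$, we have $g_c\le\gamma\ell(\xi_cv_c)\le-|r_c|/C$. So $\Theta_c$ and $h_c$ decrease, and $-\dot\Theta_c\ge|r_c|\dot r_c/C$. Integration to infinity gives $r_c^2\le C\Theta_c$. Finally,
$$\|k\xi\|\le C(|r_c|+D)\le C(2|r_c|+|r|)\le Ch.$$

**Item 2.** Since $g$ is bounded and $\dot r\asymp\Theta$,
$$\Theta(t)\le\Theta(t_0)+C(r_0+|r(t_0)|).$$
Thus $h$ is uniformly small on the window. By (1), $y(t)\le\max\{y(t_0),q(\sup f)\}$, where the supremum is over the window. So $\ell(|b|)$ and $g$ are also uniformly small. By (7),
$$|\dot h|\le(C\sqrt\Theta+|g|)\,h\le\sigma h/2.$$
Equation (15) gives
$$\tfrac d{dt}\|v-1\|_\sigma\le-\sigma\|v-1\|_\sigma+C\ell(|b|).$$
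After increasing $t_0$, $v-1$ is small and $m_2\ge1/2$. At this fixed $t_0$, $\zeta$ is bounded uniformly in $\varepsilon$ and the type, because $k\ge1$. It then stays bounded by (15).

It follows that $\ell(|b|)+|g|\le Ch$, and (16) gives $\|v-1\|\le Ch$. Hence $m_1,m_2=1+O(h)$, and for each type
$$\tfrac d{dt}|\zeta-1|\le\tfrac\lambda2\,(Ch-|\zeta-1|).$$
By (16), $\|\zeta-1\|\le Ch$. The bounds on $E_1$ and $E_2$ follow from their definitions and $\gamma\ell(q)\le h$.

**Item 3.** The monotonicity and the bound on $r_c$ were proved in item 1. Since $h_c$ decreases,
$$\Theta_c(t)=\int_t^\infty|g_c|\Theta_c\le Ch_c(t)|r_c(t)|.$$
Thus $h_0\le h_c\le h_0+C\sqrt{h_ch_0}$, which gives $h_c\asymp h_0$. By (8), $-g_c=h_0+O(h_c^2)\asymp h_c$. Changing variables from $t$ to $\Theta_c$ and using (7),
$$\int_{t_0}^\infty h_c^2\,dt\le C\int_0^1\frac{\sqrt\theta+\Phi(\theta)}\theta\,d\theta<\infty.$$

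**Item 4.** We use a cone argument of the kind familiar from invariant manifold theory. While $N\le1$,
$$h\le Ch_c,\qquad 0\le\Delta q\le Cq_cR,\qquad 0\le\Delta\lambda/\lambda\le R.$$
Define the continuous functions
$$M=h_cN=D+h_cR,\qquad V=\|\Delta v\|_\sigma,\qquad Y=\frac{\ell(q_c|\Delta\zeta|)}{\ell(q_c)},\qquad F=M+h_c(V+Y).$$
From $\Delta b=\Delta\xi-\zeta\Delta q-q_c\Delta\zeta$ we get $\ell(|\Delta b|)+|\Delta g|\le CF$. It follows that $|\Delta m_1|+|\Delta m_2|\le C(F+V)$. Subtracting the equations for $\zeta$ gives
$$\Delta\dot\zeta=\lambda\Big[-m_2\Delta\zeta+\Delta m_1-\zeta_c\Delta m_2+\frac{\Delta\lambda}\lambda(m_1-m_2\zeta)_c\Big],$$
and the last term in the bracket is $O(h_cR)$. Together with the equation for $v$, this yields
$$\dot V\le-\sigma V+CF,\qquad \tfrac d{dt}|\Delta\zeta|\le\tfrac\lambda2\big(C(F+V)-|\Delta\zeta|\big).\tag{17}$$
The definitions of the errors give
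$$|\Delta E_1|\le C(D+V),\qquad |\Delta E_2|\le Ch_c(M+V+Y).\tag{18}$$
Also $\dot D=(a+E_1)\Delta\Theta+\Theta_c\Delta E_1\ge\Theta_c\Delta E_1$, while $\dot R=\Delta g$ and $|\dot h_c|\le Ch_c^2$. Therefore
$$\dot M\ge-Ch_c(M+V+Y).\tag{19}$$
The constants in (17)–(19) do not change when $t_0$ is increased.

By Proposition 3.1, there is $B=B(t_0)$ with $V(t_0)+\|\Delta\zeta(t_0)\|\le B\varepsilon$. Put
$$w=M+B\varepsilon e^{-\sigma(t-t_0)/4}.$$
Suppose that $V+Y\le Kw$ on an interval starting at $t_0$, and that $(1+K)h_c(t_0)$ is small. Then $F\le2w$, and (19) gives $\dot w\ge-\sigma w/2$. Applying (16) to the two inequalities in (17), in turn, gives
$$V\le C_1w,\qquad Y\le\|\Delta\zeta\|\le C_2w,$$
with $C_1,C_2\ge1$ independent of $K$, $B$ and the enlarged $t_0$.

Choose $K=2(C_1+C_2)$, and then take $t_0$ large. By continuity, $V+Y\le Kw$ persists as long as $N\le1$. With $t_0$ now fixed, $\varepsilon\le CD$ gives $w\le CM$. Substitution in (18) proves item 4. ∎

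## Appendix B. Proof of Lemma 5.1

We have
$$\Phi=\gamma\langle Gk^2x^*q\rangle,\qquad \theta\Phi'=\gamma\langle Gk^2x^*q(1-q)\rangle,$$
and $G$ depends only on the label. Since $1-x^*\le e^{-k/C}$, replacing $x^*$ by $1$ changes each expression by $O(\theta)$.

Let $Q(u)$ be $u/(1+u)$ or $u/(1+u)^2$, and put $F(s)=s^2Q(\beta s\theta/\gamma)$. Then $|F'(s)|\le Cs\min\{1,s\theta\}$. The conditional mean of $F(k)$ given $\omega$ is
$$\int_0^\infty F'(s)\,P(k>s\mid\omega)\,ds.$$
The expansion in (P) holds trivially for bounded $s$ as well. Its remainder contributes at most
$$C\int_0^\infty s^{-1-p-\delta}\min\{1,s\theta\}\,ds=O(\theta^{p+\delta}).$$
After integration by parts, its main term contributes
$$\mu(\omega)(\tau-1)\Big(\frac{\beta\theta}\gamma\Big)^p\int_0^\infty u^{-1-p}Q(u)\,du.$$
The last integral equals $\pi/\sin\pi p$ for the first choice of $Q$, and $p\pi/\sin\pi p$ for the second. Multiplying by $\gamma G$ and averaging over the labels proves the lemma. ∎
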